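# Efficient estimation of many treatment effect variable importance measures: a necessary and sufficient condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Treatment effect variable importance measures (TE-VIMs) attach a number to each subset of $p$ covariates. Analysts report linear summaries of these numbers, such as leave-one-out scores, Shapley values or interaction indices. Hines, Diaz-Ordaz and Vansteelandt showed that one TE-VIM can be estimated efficiently when the working regressions converge faster than $n^{-1/4}$. We determine exactly which summaries inherit this guarantee when neither $p$ nor the number of reported quantities is restricted. If a certain operator norm of the summary is bounded, the whole vector is estimated efficiently in Euclidean norm. If it is unbounded, no estimator can guarantee the root-$n$ rate. For semivalues and interaction indices the criterion becomes an integral test. We also obtain minimax rates and simultaneous confidence intervals.

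Keywords: Causal inference; Effect modification; Grothendieck's inequality; Minimax rate; Secret sharing.

## 1 Introduction

When a treatment helps some patients more than others, investigators want to know which characteristics account for the difference. Hines et al. (2022) addressed this through the conditional average treatment effect (CATE) $\tau(X)=E(Y^1-Y^0\mid X)$. For $s\subseteq[p]=\{1,\dots,p\}$, their TE-VIM is
$$\Theta_s=E[\{\tau(X)-\tau_s(X)\}^2],\qquad \tau_s(X)=E\{\tau(X)\mid X_{-s}\},$$
where $X_{-s}$ omits the covariates in $s$. Their main theorem concerns one fixed $s$. It shows that a one-step estimator is efficient, given a product rate for the propensity score and outcome regression, and $o_P(n^{-1/4})$ rates for $\tau$ and $\tau_s$.

Analyses rarely stop at one subset. A ranking of covariates involves $p$ estimands and a screen for pairwise interactions involves $\binom p2$. Each of these may combine exponentially many TE-VIMs. For fixed $p$, linearity extends the theorem to all such summaries. When $p$ is large, errors that are negligible one at a time may accumulate, and the fixed-$p$ theory does not say when they do.

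We answer this question for every linear summary $\theta=T\Theta$ of the collection $\Theta=(\Theta_s)$. The answer depends on one number,
$$\kappa(T)=\max\{|Tu|_2:\ 0\le u(s)\le 1\text{ for all }s\},$$
which we call the *sensitivity* of $T$. Theorem 1 extends the result of Hines et al. from a single subset to every summary of bounded sensitivity. It places no condition on the dimension and needs the same rates only on average over subsets. Theorem 2 shows that no larger class of summaries admits such an extension, whatever the estimator. The criterion separates indices that look alike: pairwise Faith-Shap interactions satisfy it, and pairwise Shapley interactions do not.

Section 2 gives these results, together with minimax rates and confidence sets. Section 3 classifies common importance measures and gives a high-dimensional example. Section 4 discusses earlier work. Proofs are in the Appendices.

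## 2 Methodology

### 2.1 Motivating the estimand

We observe $n$ independent copies of $Z=(Y,A,X)\sim P$, with $A\in\{0,1\}$ and $X\in\mathbb R^p$. Both $p$ and $P$ may change with $n$. Let $\pi(x)=E(A\mid X=x)$ and $\mu_a(x)=E(Y\mid A=a,X=x)$. Under consistency, exchangeability and positivity, $\tau=\tau_\emptyset=\mu_1-\mu_0$. We write $\|\cdot\|$ for the $L_2(P)$ norm, $\mathbb P_n$ for the sample mean, and $|\cdot|_q$ for the $\ell_q$ norm of a vector.

A *profile* is a real function on the subsets of $[p]$. A *rule* is a linear map $T$ from profiles to $\mathbb R^m$ that vanishes on constants, with $m$ arbitrary. Since $\Theta_\emptyset=0$, every linear summary of the TE-VIMs has the form $\theta=T\Theta$ for some rule. Three kinds are in common use.

1. **Single subset.** $Tu=u(s)-u(\emptyset)$, so that $\theta=\Theta_s$.
2. **Sequential importance.** $(Tu)_j=u([j])-u([j-1])$ for $j\in[p]$, as in an ANOVA table.
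3. **Semivalues and interaction indices.** Let $\Delta_ju(s)=u(s\cup\{j\})-u(s\setminus\{j\})$ and $\Delta_J=\prod_{j\in J}\Delta_j$. Let $E_t$ average over a random set containing each index independently with probability $t$. For a probability measure $\nu$ on $[0,1]$, put
$$(T_{k,\nu}u)_J=\int E_t(\Delta_Ju)\,d\nu(t),\qquad |J|=k.$$

For $k=1$, point masses at $0$ and $1$ give the leave-one-out (LOO) and keep-one-in (KOI) modes, and the uniform measure gives Shapley values (Owen, 1972; Dubey et al., 1981). Larger $k$ gives interaction indices (Fujimoto et al., 2006).

For a probability distribution $w$ on subsets, let $|u|_w^2=\sum_sw(s)u(s)^2$. We say that $(K,w)$ *dominates* $T$ if
$$|Tu|_2\le K|u|_w\quad\text{for every profile }u.\tag{1}$$

### 2.2 CATE estimation

Let $\hat\pi,\hat\mu_a$ and $\hat\tau_s$ be fitted on an independent training sample. Here $\hat\tau_s$ is a function of $x_{-s}$, and $\hat\tau=\hat\tau_\emptyset$. Unless stated otherwise, expectations of fitted functions are over $Z$ alone. Define the pseudo-outcome and loss difference
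$$\varphi=\frac{(A-\pi)(Y-\mu_A)}{\pi(1-\pi)}+\mu_1-\mu_0,\qquad \ell_s=(\varphi-\tau_s)^2-(\varphi-\tau)^2,$$
and let $\hat\varphi,\hat\ell_s$ be their fitted versions. We assume that $\varphi,\hat\varphi$ and the $\hat\tau_s$ are square integrable. The rate conditions of Hines et al. are:

- **(A1)** $\|(\hat\pi-\pi)(\hat\mu_a-\mu_a)\|=o_P(n^{-1/2})$ for $a=0,1$.
- **(A2)** $\|\hat\tau-\tau\|$ and $\|\hat\tau_s-\tau_s\|$ are $o_P(n^{-1/4})$.

We use averaged versions. Introduce the error profiles
$$\beta(s)=E\{(\hat\tau-\hat\tau_s)(\hat\varphi-\varphi)\},\qquad e(s)=\|\hat\tau_s-\tau_s\|^2,\qquad \eta(s)=\|\hat\ell_s-\ell_s\|,$$
and the conditions

- **(B1)** $|\beta|_w=o_P(n^{-1/2})$;
- **(B2)** $|e|_w=o_P(n^{-1/2})$;
- **(B3)** $|\eta|_w=o_P(1)$.

Some statements also need boundedness:

- **(B0)** $Y,\hat\mu_a\in[0,1]$, $|\hat\tau_s|\le1$, and $\pi,\hat\pi\in[\epsilon,1-\epsilon]$, for a fixed $\epsilon\in(0,1/2]$.

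Below, $c$ and $C$ denote positive constants that depend only on $\epsilon$.

Under (B0), condition (A1) implies (B1). If in addition $\hat\pi,\hat\mu_a,\hat\tau$ are $L_2$-consistent, (B2) implies (B3); see Appendix B.2. Condition (B2) holds if (A2) holds uniformly in $s$. By Markov's inequality it also holds if $\max_sE\{e(s)^2\}=o(n^{-1})$, with expectation over the training sample. It can therefore be checked one regression at a time, without a union bound over subsets.

### 2.3 TE-VIM estimation

#### 2.3.1 Estimation of $\theta$

Hines et al. showed that $\ell_s-\Theta_s$ is the efficient influence curve (IC) of $\Theta_s$, and proposed $\hat\Theta_s=\mathbb P_n\hat\ell_s$. By linearity, the efficient IC and one-step estimator of $\theta$ are
$$\phi(Z)=T\ell(Z)-\theta,\qquad\hat\theta=T\hat\Theta.$$
By *efficient* we mean asymptotically linear with this IC.

**Theorem 1.** *Every rule $T$ is dominated by some $(K,w)$ with $K\le3\kappa(T)$. For any dominating pair, and all $n,p,m$,*
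$$\Big\{E\big(|\hat\theta-\theta-\mathbb P_n\phi|_2^2\ \big|\ \text{training sample}\big)\Big\}^{1/2}\le K\big(2|\beta|_w+|e|_w+n^{-1/2}|\eta|_w\big).\tag{2}$$
*If $K=O(1)$ and (B1)–(B3) hold, then, however fast $p$ and $m$ grow,*
$$|\hat\theta-\theta-\mathbb P_n\phi|_2=o_P(n^{-1/2}).\tag{3}$$
*If (B0) also holds, then $|\phi|_2\le CK$ and $|\hat\theta-\theta|_2=O_P(n^{-1/2})$. In that case $n^{1/2}v^\top(\hat\theta-\theta)/\|v^\top\phi\|$ is asymptotically standard normal along any unit vectors $v$ with $\|v^\top\phi\|$ bounded away from zero.*

For a single subset, take $K=2$ and $w$ uniform on $\{\emptyset,s\}$. Then (B2) is (A2), and (B1) follows from (A1) and the bounds that Hines et al. place on $\hat\pi$ and $\|\hat\tau-\hat\tau_s\|$. Condition (B3) is the consistency of the estimated IC, which their proof also uses. The sample-splitting form of their theorem is thus a special case. With a fixed number of cross-fitting folds of comparable size, (3) can be applied to each fold and averaged.

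#### 2.3.2 Necessity of bounded sensitivity

Call a sequence of dimensions, laws and fitted functions *standard* if (B0) and (A1) hold, $\hat\pi$ and $\hat\mu_a$ are $L_2$-consistent, and $\max_s\|\hat\tau_s-\tau_s\|=o_P(n^{-1/4})$. In the next result an estimator may use the data, the training sample and the fitted functions in any way.

**Theorem 2.** *Let $T_p$ be a rule on $p$ covariates, for each $p$. The following are equivalent.*

*(a) $\sup_p\kappa(T_p)<\infty$.*

*(b) Along every standard sequence, $\hat\theta$ satisfies (3) and $|\hat\theta-\theta|_2=O_P(n^{-1/2})$.*

*(c) Some estimator $\tilde\theta$ satisfies $|\tilde\theta-\theta|_2=O_P(n^{-1/2})$ along every standard sequence.*

*The equivalence also holds along any prescribed dimensions $p_n=O(n^{1/2})$, with the supremum in (a) taken over the $p_n$.*

The efficiency bound does not reveal this condition. Consider sequential importance. The increments $\tau_{[j-1]}-\tau_{[j]}$ are orthogonal, and $|\ell_{[j]}-\ell_{[j-1]}|\le C|\tau_{[j-1]}-\tau_{[j]}|$ under (B0). Hence $E|\phi|_2^2\le C$ in every dimension. Yet $\kappa=p^{1/2}$, attained when $u(s)$ is the parity of $|s|$, so no estimator satisfies (c).

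#### 2.3.3 Minimax rates

To quantify the loss, we use the structure-agnostic formulation of Balakrishnan et al. (2023). A *pilot* $\hat g$ is a fixed collection $(\hat\pi,\hat\mu_0,\hat\mu_1,(\hat\tau_s)_s)$ obeying (B0). Let $\mathcal P(\hat g,r)$ be the set of laws obeying (B0) under which each pilot function has $L_2$ error at most $r$. For any norm $|\cdot|$ on $\mathbb R^m$, put
$$\mathcal R=\sup_{\hat g}\ \inf_{\tilde\theta}\ \sup_{P\in\mathcal P(\hat g,r)}E|\tilde\theta-\theta|.$$
Let $\mathcal G$ be the set of profiles that are nondecreasing under inclusion and satisfy $u(\emptyset)=0$ and $u\le1$. Under (B0), $\Theta\in\mathcal G$. Define
$$\omega(\delta)=\max\{|Tu-Tv|:\ u,v\in\mathcal G,\ |u-v|_\infty\le\delta\}.$$

**Theorem 3.** *For every rule, every norm, and all $n,p$ and $r\ge0$,*
$$c\{\omega(r^2)+n^{-1/2}\omega(1)\}\le\mathcal R\le C\,\omega\big(r^2+\sqrt{p/n}\big).\tag{4}$$
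*For the maximum norm, $p$ may be replaced by $\log(2m)$ in the upper bound. For the Euclidean norm,*
$$\mathcal R\le C\kappa(T)(r^2+n^{-1/2}),\qquad \kappa(T)\min(\delta,1/p)\le\omega(\delta)\le2\kappa(T)\delta.\tag{5}$$

These bounds match for every rule in each of three settings:

- for a scalar summary in any dimension, $\mathcal R\asymp\omega(r^2)$ when $r^2\ge n^{-1/2}$;
- in any norm, $\mathcal R\asymp\omega(r^2)$ when $r^2\ge\sqrt{p/n}$;
- in Euclidean norm, $\mathcal R\asymp\kappa(T)r^2$ when $n^{-1/2}\le r^2\le1/p$.

The upper bound in (4) is attained for all rules and norms at once by applying $T$ to the monotone correction
$$\check\Theta_s=\min\Big(1,\max_{d\subseteq s}\hat\Theta_d\Big).$$

#### 2.3.4 Simultaneous inference

Let $\hat\phi_i=T\hat\ell(Z_i)-\hat\theta$ and $G^*=n^{-1/2}\sum_i\xi_i\hat\phi_i$, with independent standard normal multipliers $\xi_i$. Fix $\alpha\in(0,1)$ and $q\in\{2,\infty\}$. Let $\hat c$ be the $(1-\alpha)$ quantile of $|G^*|_q$ given the data.

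**Theorem 4.** *Assume (B0)–(B3) and $K=O(1)$. Then $\hat c=O_P(1)$ and, for every $\delta>0$,*
$$\liminf_n\Pr\{n^{1/2}|\hat\theta-\theta|_q\le\hat c+\delta\}\ge1-\alpha.$$
*If the largest coordinate variance of $\phi$ is bounded away from zero, the coverage with $\delta=0$ tends to $1-\alpha$.*

Taking $q=\infty$ gives simultaneous intervals whose width is $O_P(n^{-1/2})$ for any $m$. Coordinates with zero importance are allowed.

#### 2.3.5 Estimation of scaled summaries

Let $\psi=\theta/\Theta_{[p]}$ and $\hat\psi=\hat\theta/\hat\Theta_{[p]}$. Then $|\psi|_2\le\kappa(T)$ and
$$\hat\psi-\psi=\{\hat\theta-\theta-\psi(\hat\Theta_{[p]}-\Theta_{[p]})\}/\hat\Theta_{[p]}.$$
Suppose that $\Theta_{[p]}$ is bounded away from zero, and that all conditions of Theorem 1 hold both for $T$ and for the single subset $[p]$. The identity then shows that $\hat\psi$ satisfies (3) with IC $\{\phi-\psi(\ell_{[p]}-\Theta_{[p]})\}/\Theta_{[p]}$.

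#### 2.3.6 Algorithm

It is not necessary to fit $2^p$ regressions. Let $\mathbb 1_s$ be the profile equal to one at $s$ and zero elsewhere.

1. Fit $\hat\pi,\hat\mu_a$ and $\hat\tau$ on the training sample.
2. Draw $s_1,\dots,s_M$ independently from $w$, and fit each $\hat\tau_{s_l}$ on the training sample.
3. Compute $\hat\theta$ and $\hat\phi_i$ with $T$ replaced by $\tilde Tu=M^{-1}\sum_lu(s_l)\,T\mathbb 1_{s_l}/w(s_l)$.

Under (B0), the asymptotic conclusions of Theorems 1 and 4 are unchanged if $M/(nm)\to\infty$ (Appendix B.4).

## 3 Examples

### 3.1 Semivalues and interaction indices

**Proposition 1.** *For $p\ge2k$, with constants depending only on $k$,*
$$\kappa(T_{k,\nu})\asymp\int\{t(1-t)+1/p\}^{-k/2}\,d\nu(t).$$
*Hence, for fixed $k$ and $\nu$, the statements of Theorem 2 hold if and only if*
$$K_{k,\nu}=\int\{t(1-t)\}^{-k/2}\,d\nu(t)<\infty.$$
*In that case (1) holds with $K=K_{k,\nu}$ and the following $w$: draw $t$ from $K_{k,\nu}^{-1}\{t(1-t)\}^{-k/2}d\nu(t)$, then include each index independently with probability $t$.*

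The table evaluates this integral. The last three rows are the indices of Grabisch and Roubens (1999), Sundararajan et al. (2020) and Tsai et al. (2023), the latter two at their top order $k$.

| Rule | $\nu$ | Order of $\kappa$ | Root-$n$ in all dimensions? |
|---|---|---|---|
| LOO, KOI | point mass at $0$, $1$ | $p^{1/2}$ | No |
| Shapley value | uniform | $1$ | Yes |
| Banzhaf index, any $k$ | point mass at $1/2$ | $1$ | Yes |
| Shapley interaction | uniform | $\log p$ if $k=2$; $p^{k/2-1}$ if $k\ge3$ | No |
| Shapley–Taylor interaction | Beta$(1,k)$ | $\log p$ if $k=2$; $p^{k/2-1}$ if $k\ge3$ | No |
| Faith-Shap interaction | Beta$(k,k)$ | $1$ | Yes |

For several of these rules, Theorem 3 gives the Euclidean minimax rate for all $n$, $p\ge2k$ and $r\le1$, because $\omega(r^2)\ge r^2\omega(1)$. The profile $1\{[k]\subseteq s\}$ shows that $\omega(1)\ge1$, so $\mathcal R\asymp r^2+n^{-1/2}$ whenever $K_{k,\nu}<\infty$. For LOO and KOI, the profiles $1\{s\ne\emptyset\}$ and $1\{s=[p]\}$ give $\omega(1)\ge p^{1/2}$, so $\mathcal R\asymp p^{1/2}(r^2+n^{-1/2})$.

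### 3.2 A trial with many correlated markers

The conditions can hold with $p$ far larger than $n$ and an unknown covariate law.

**Proposition 2.** *Let $\pi=1/2$ be known and $Y\in[0,1]$. Let $X_1,\dots,X_p$ be a binary Markov chain with arbitrary unknown transition probabilities. Suppose that $(\mu_0,\mu_1)$ depends on at most $p_0$ unknown coordinates, with $p_0$ fixed, and that $\log p=o(n^{1/2})$. Then least-squares fits on $n$ training observations satisfy (B0)–(B3) for any deterministic sequence of distributions $w$.*

In this model every rule of bounded sensitivity is therefore estimated efficiently.

## 4 Related work and extensions

### 4.1 Inference for variable importance

The estimand, IC, one-step estimator and remainder identity are due to Hines et al. (2022). Li et al. (2023) give a targeted version, and Ziersen and Martinussen (2024) treat survival outcomes.

The closest results on combinations of subsets keep $p$ fixed. Williamson and Feng (2020) prove joint asymptotic normality of Shapley importance estimates and reduce computation by sampling subsets, as we do in Section 2.3.6. Morzywołek et al. (2025) allow any fixed weights over subsets, for a kernel embedding of local treatment effect importance. Whitehouse et al. (2026) and Gnasso (2026) study other Shapley-based targets. To our knowledge, neither the characterization in Theorem 2 nor the rates for general rules in Theorem 3 has appeared before.

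### 4.2 Sources of the arguments

The existence of $w$ is the little Grothendieck theorem (Pisier, 2012). The upper bound in Proposition 1 combines Owen's (1972) representation with Bessel's inequality on the biased cube (O'Donnell, 2014, Chapter 8). For Shapley values, a calculation of this kind appears in arXiv:2612.43029, which relates prediction error to error in fixed-order and Shapley importance. Yan et al. (2020) bound the Shapley map in other norms.

Our lower bounds combine Le Cam's mixture method, used for structure-agnostic problems by Balakrishnan et al. (2023), with the secret-sharing scheme of Ito et al. (1987). The scheme lets us prescribe all $2^p$ TE-VIMs and all $2^p$ regression errors at once. The duality argument for the maximum norm follows Donoho (1994).

Theorem 4 uses the multiplier bootstrap (Chernozhukov et al., 2013) and a classical smoothing argument. Dimension-free Gaussian approximations are known under variance decay or envelope conditions (Lopes et al., 2020; Giessing, 2023). Theorem 1 supplies such an envelope here.

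## 5 Conclusion

Under the usual nuisance rates, a linear summary of TE-VIMs can be estimated at the root-$n$ rate in every dimension exactly when its sensitivity is bounded. The one-step estimator is then efficient. Sensitivity depends only on the rule, so it can guide the choice of importance measure before data are collected.

The lower bounds are worst-case statements about black-box fits and arbitrarily dependent covariates, and structural assumptions may permit better rates. We have not treated estimation without sample splitting. For a general rule, the Euclidean minimax rate outside the ranges listed after Theorem 3 remains open.

## Appendix A. Sensitivity of rules

### A.1 Existence of a dominating pair

Because $T$ vanishes on constants,
$$|Tu|_2\le2\kappa(T)|u|_\infty.\tag{6}$$
We use the real little Grothendieck theorem (Pisier, 2012, Section 5) in the following form. If a linear map $T$ from $\mathbb R^N$ to a Hilbert space satisfies $|Tu|_2\le B|u|_\infty$ for all $u$, then there is a probability vector $w$ such that $|Tu|_2\le1.26B|u|_w$ for all $u$. With (6), this gives (1) with $K\le3\kappa(T)$.

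### A.2 Proof of Proposition 1

*Upper bound.* For $0<t<1$, the functions
$$\chi_J(s)=\prod_{j\in J}\frac{1\{j\in s\}-t}{\sqrt{t(1-t)}}$$
are orthonormal under $E_t$. Integrating one coordinate at a time gives
$$E_t(u\chi_J)=\{t(1-t)\}^{|J|/2}E_t(\Delta_Ju).\tag{7}$$
By Bessel's inequality,
$$\Big[\sum_{|J|=k}\{E_t(\Delta_Ju)\}^2\Big]^{1/2}\le\{t(1-t)\}^{-k/2}\{E_t(u^2)\}^{1/2}.\tag{8}$$
If $|u|_\infty\le1$, the left side is also at most $2^kp^{k/2}$, for every $t\in[0,1]$. It is therefore at most $2^{3k/2}\{t(1-t)+1/p\}^{-k/2}$. Integrating against $\nu$ and using Minkowski's inequality gives the upper bound.

If $K_{k,\nu}<\infty$, integrating (8) and applying Jensen's inequality gives (1) with the stated $w$.

*Lower bound.* Let $b=\lfloor p/(2k)\rfloor$ and choose disjoint blocks $B_1^\pm,\dots,B_k^\pm\subseteq[p]$ of size $b$. Put
$$D_i=|s\cap B_i^+|-|s\cap B_i^-|,\qquad u(s)=\prod_{i=1}^k\operatorname{sign}(D_i),$$
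with $\operatorname{sign}(0)=0$. By symmetry, $E_t\{\Delta_j\operatorname{sign}(D_i)\}=\pm I(t)$ for $j\in B_i^\pm$, where $I$ is a polynomial that does not depend on $i$ or $j$.

Let $\sigma^2=E_t(D_i^2)=2bt(1-t)$. Apply (7) to $\operatorname{sign}(D_i)$ with $J=\{j\}$, and sum with signs over $j\in B_i^\pm$. This gives $E_t|D_i|=\sigma^2I(t)$.

Since $E_t(D_i^4)\le\sigma^2+3\sigma^4$, Hölder's inequality gives $E_t|D_i|\ge\sigma^3(\sigma^2+3\sigma^4)^{-1/2}$. Hence $I(t)\ge(1+3\sigma^2)^{-1/2}$. By continuity this holds at $t=0,1$ as well.

There are $(2b)^k$ sets $J$ containing one index from each $B_i^+\cup B_i^-$. For each of them, independence of the blocks gives $|(T_{k,\nu}u)_J|=\int I^k\,d\nu$. Using (6) and $2b\ge p/(2k)$,
$$2\kappa(T_{k,\nu})\ge\int\Big\{\frac1{2b}+3t(1-t)\Big\}^{-k/2}d\nu\ge(3k)^{-k/2}\int\Big\{\frac1p+t(1-t)\Big\}^{-k/2}d\nu.$$
The integral test follows by monotone convergence. ∎

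## Appendix B. Estimator asymptotic distributions

### B.1 Proof of Theorem 1

The first claim is Appendix A.1. Condition on the training sample and write
$$\hat\theta-\theta-\mathbb P_n\phi=T(P\hat\ell-\Theta)+T\{(\mathbb P_n-P)(\hat\ell-\ell)\}.$$

*The remainder term.* We have $\hat\ell_s=\hat\tau_s^2-\hat\tau^2+2\hat\varphi(\hat\tau-\hat\tau_s)$ and $E(\varphi\mid X)=\tau$. Thus
$$P\hat\ell_s=\|\tau-\hat\tau_s\|^2-\|\tau-\hat\tau\|^2+2\beta(s).$$
Since $\tau-\tau_s$ is orthogonal to functions of $X_{-s}$,
$$P\hat\ell_s-\Theta_s=e(s)-e(\emptyset)+2\beta(s).\tag{9}$$
The rule removes the constant $e(\emptyset)$. By (1), the remainder has norm at most $K(|e|_w+2|\beta|_w)$.

*The empirical process term.* By (1), its conditional mean squared norm is at most
$$K^2n^{-1}\sum_sw(s)\operatorname{var}(\hat\ell_s-\ell_s)\le K^2|\eta|_w^2/n.$$

Together these prove (2), and the conditional Markov inequality gives (3).

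Under (B0), $|\ell_s|$ and $|\hat\ell_s|$ are at most $C$, so $|\phi|_2\le CK$ by (1). Hence $E|\mathbb P_n\phi|_2^2\le CK^2/n$. Lyapunov's central limit theorem gives the last claim. ∎

### B.2 Sufficient conditions

Direct calculation gives
$$E(\hat\varphi-\varphi\mid X)=(\pi-\hat\pi)\Big\{\frac{\mu_1-\hat\mu_1}{\hat\pi}+\frac{\mu_0-\hat\mu_0}{1-\hat\pi}\Big\}.$$
Also, $\ell_s$ is a Lipschitz function of $(\pi,\mu_0,\mu_1,\tau,\tau_s)$ on the range allowed by (B0). Under (B0), therefore, for every $s$,
$$\begin{aligned}|\beta(s)|&\le C\sum_aE|(\hat\pi-\pi)(\hat\mu_a-\mu_a)|,\\ \eta(s)^2&\le C\Big\{\|\hat\pi-\pi\|^2+\sum_a\|\hat\mu_a-\mu_a\|^2+e(\emptyset)+e(s)\Big\}.\end{aligned}\tag{10}$$
Since $\sum_sw(s)e(s)\le|e|_w$, the implications in Section 2.2 follow. In particular, a standard sequence satisfies (B1)–(B3) for every choice of $w$.

### B.3 Proof of Theorem 4

Let $\Sigma=E(\phi\phi^\top)$, $\hat\Sigma=n^{-1}\sum_i\hat\phi_i\hat\phi_i^\top$ and $G\sim N(0,\Sigma)$. Write $|\cdot|_F$ for the Frobenius norm.

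*Covariance estimation.* By (1), (B3) and Theorem 1,
$$n^{-1}\sum_i|\hat\phi_i-\phi(Z_i)|_2^2=o_P(1).\tag{11}$$
As $|\phi|_2$ is bounded, Cauchy–Schwarz shows that $\hat\Sigma-\mathbb P_n\phi\phi^\top$ is $o_P(1)$ in trace norm. The Frobenius norm and the trace of $\mathbb P_n\phi\phi^\top-\Sigma$ both have second moment at most $E|\phi|_2^4/n$. Therefore
$$|\hat\Sigma-\Sigma|_F+|\operatorname{tr}(\hat\Sigma-\Sigma)|=o_P(1).\tag{12}$$
Markov's inequality gives $\hat c^2\le\operatorname{tr}(\hat\Sigma)/\alpha=O_P(1)$.

*Smoothing.* Fix $z\ge0$ and $\gamma>0$. Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,0]$ and zero on $[1,\infty)$. Put $F=\zeta\circ Q$, where
$$Q(x)=\gamma^{-2}(|x|_2^2-z^2)\ \ \text{if }q=2,\qquad Q(x)=\gamma^{-4}\sum_j(|x_j|-z)_+^4\ \ \text{if }q=\infty.$$
Then $1\{|x|_q\le z\}\le F(x)\le1\{|x|_q<z+\gamma\}$, and the derivatives of $F$ vanish where $Q>1$.

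Consider the set $\{Q\le1\}$. For $q=2$, the gradient of $Q$ is bounded there and the Hessian is $2\gamma^{-2}$ times the identity. For $q=\infty$, the gradient has norm at most $4/\gamma$ and the Hessian has Frobenius norm at most $12/\gamma^2$. The third derivative is diagonal, with entries at most $24/\gamma^3$ in absolute value.

Hence there is a constant $C'$, depending on $z$ and $\gamma$ but not on $m$, such that
$$|\nabla F|_2\le C',\qquad|D^3F[y,y,y]|\le C'|y|_2^3,\qquad|\langle\nabla^2F,\Gamma\rangle|\le C'(|\Gamma|_F+|\operatorname{tr}\Gamma|)$$
for all vectors $y$ and symmetric matrices $\Gamma$.

Lindeberg's replacement argument gives
$$|EF(n^{1/2}\mathbb P_n\phi)-EF(G)|\le C'n^{-1/2}(E|\phi|_2^3+E|G|_2^3)\to0,$$
since $E|G|_2^4\le3(\operatorname{tr}\Sigma)^2$. By (3), the difference still tends to zero with $n^{1/2}(\hat\theta-\theta)$ in place of $n^{1/2}\mathbb P_n\phi$. Gaussian interpolation and (12) give
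$$|E\{F(G^*)\mid\text{data}\}-EF(G)|\le\tfrac12\sup_x|\langle\nabla^2F(x),\hat\Sigma-\Sigma\rangle|=o_P(1).$$

*Coverage.* By tightness it suffices to consider subsequences along which $|G|_q$ has a limiting distribution function $H$. By the preceding bounds, $n^{1/2}|\hat\theta-\theta|_q$ converges in law to $H$. The conditional distribution function of $|G^*|_q$ converges in probability to $H$ at its continuity points.

Let $z_0=\inf\{z:H(z)\ge1-\alpha\}$. Then $\hat c\ge z_0-\delta/2$ with probability tending to one, and
$$\liminf_n\Pr(n^{1/2}|\hat\theta-\theta|_q<z_0+\delta/2)\ge1-\alpha.$$
This proves the coverage bound.

Now suppose that $\max_j\Sigma_{jj}\ge\sigma_0^2>0$. We show that $H$ is continuous.

For $q=2$, $|G|_2^2$ is the sum of $\lambda\chi_1^2$ and an independent variable, with $\lambda\ge\sigma_0^2$. It lies in any interval of length $x$ with probability at most $\sqrt x/\sigma_0$.

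For $q=\infty$, we have $\Pr(|G|_\infty\le x)\le x/\sigma_0$. For $z>0$, the density of $|G_j|$ on $[z,\infty)$ is at most $C\Sigma_{jj}/z^3$. A union bound gives $\Pr(z\le|G|_\infty\le z+x)\le Cx\operatorname{tr}(\Sigma)/z^3$.

Thus $H$ is continuous in both cases. For small $\gamma>0$, choose $z_\pm$ with $H(z_\pm)=1-\alpha\pm\gamma$. Then $z_-\le\hat c\le z_+$ with probability tending to one, and letting $\gamma\to0$ gives exact coverage. ∎

### B.4 Sampling subsets

By (1), $T\mathbb 1_s=0$ when $w(s)=0$, so $\tilde Tu$ is unbiased for $Tu$. The map $T:L_2(w)\to\mathbb R^m$ has norm at most $K$ and rank at most $m$. Its squared Hilbert–Schmidt norm $\sum_{w(s)>0}|T\mathbb 1_s|_2^2/w(s)$ is therefore at most $mK^2$. It follows that
$$E|\tilde Tu-Tu|_2^2\le mK^2|u|_\infty^2/M.$$
Apply this, given the data, to $\hat\Theta$ and to each $\hat\ell(Z_i)$. If $M/(nm)\to\infty$, then (3) and (11) are preserved. The remaining conclusions use no other property of $\hat\theta$ and $\hat\phi_i$.

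### B.5 Proof of Proposition 2

Given $X_{-s}$, the runs of consecutive omitted coordinates are independent, and the law of each depends only on its retained neighbours. Hence $\tau_s$ depends on at most $2p_0$ retained coordinates.

The response $R=2(2A-1)Y$ has conditional mean $\tau_s$ given $X_{-s}$. Let $\hat\tau_s$ minimize the training squared error for $R$ over functions of at most $2p_0$ retained coordinates with values in $n^{-1}\mathbb Z\cap[-1,1]$. This class has log-cardinality at most $D=O(\log p+\log n)$ and contains a function within $1/n$ of $\tau_s$.

For $f$ in the class, $g_f=(R-f)^2-(R-\tau_s)^2$ satisfies $|g_f|\le12$, $Pg_f=\|f-\tau_s\|^2$ and $Pg_f^2\le36Pg_f$. Apply Bernstein's inequality and a union bound. With probability at least $1-2\exp(-x)$, the training mean of every $g_f$ is within $Pg_f/2+C(D+x)/n$ of $Pg_f$.

On that event $e(s)\le C(D+x+1)/n$. Integrating over $x$ gives $\max_sE\{e(s)^2\}\le C(D+1)^2/n^2=o(n^{-1})$, which proves (B2) and the consistency of $\hat\tau$.

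The same argument, with response $2Y1\{A=a\}$ and grid values in $[0,1]$, gives consistent $\hat\mu_a$. Taking $\hat\pi=\pi$, the bounds (10) give (B1) and (B3). ∎

## Appendix C. Minimax bounds

### C.1 Laws with prescribed importance and prescribed errors

**Lemma 1.** *Let $L=(L_0,L_1)$ be a random pair of nonincreasing $\{0,1\}$-valued profiles with $L_0\le L_1$ and $L_1([p])=0$. Put $f_i=E(L_i)$. For every sample size $n$ there are a pilot, a law $Q_0$, and finitely many laws $Q_h$, all obeying (B0) with $\hat\pi=\pi=1/2$, such that:*

*(i) $\Theta_s=f_0(\emptyset)-f_0(s)$ under $Q_0$, and $\Theta_s=f_1(\emptyset)-f_1(s)$ under each $Q_h$;*

*(ii) the pilot is exact under $Q_0$, while under each $Q_h$ we have $e(s)=f_1(s)-f_0(s)$ and $\|\hat\mu_a-\mu_a\|^2=e(\emptyset)/4$;*

*(iii) the total variation distance between $Q_0^n$ and the average of the $Q_h^n$ is at most $1/2$.*

*Proof.* **Construction.** Let $N$ be even. Call $h:\mathbb Z_N\to\{-1,1\}$ balanced if its values sum to zero, and fix a balanced $h_0$. Generate the following independently:

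- the pair $L$, a fair sign $U$, and a fair treatment indicator $A$;
- for each $d\subsetneq[p]$, a fair sign $\varepsilon_d$;
- for each $d\subsetneq[p]$ and $j\notin d$, a *share* $V_{d,j}$, uniform on $\mathbb Z_N$.

Define the *key* $V_d=\sum_{j\notin d}V_{d,j}\bmod N$. For each balanced $h$, the law $Q_h$ uses the signs
$$S_d=\begin{cases}Uh_0(V_d)&\text{if }L_0(d)=1,\\ Uh(V_d)&\text{if }L_0(d)=0,\ L_1(d)=1,\\ \varepsilon_d&\text{if }L_1(d)=0.\end{cases}$$
The law $Q_0$ uses $\varepsilon_d$ in the middle case as well. Put
$$X_j=\big(L,\ (S_d)_d,\ (V_{d,j})_{d\not\ni j}\big),\qquad Y^a=\{1+(2a-1)U\}/2,\qquad Y=Y^A.$$
Each $X_j$ takes finitely many values, which we code as integers in a way that does not depend on the law of $L$. Treatment is randomized and $Y^1-Y^0=U$, so $\tau_s=E(U\mid X_{-s})$.

**The CATEs.** We claim that $\tau_s=UL_1(s)$ under $Q_h$. For $s=[p]$, both sides vanish. Otherwise $X_{-s}$ reveals $L$, every $S_d$, and the shares held by covariates outside $s$.

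If $L_1(s)=1$, then $V_s$ is known, and $U$ can be recovered from $S_s$.

Suppose that $L_1(s)=0$. Given $(L,U)$, the blocks $(S_d,(V_{d,j})_j)$ are independent across $d$.

- If $d\supseteq s$, then $L_1(d)=0$, so $S_d=\varepsilon_d$.
- If $d\not\supseteq s$, a share $V_{d,j}$ with $j\in s\setminus d$ is hidden. Then $V_d$ is uniform given the visible shares. Since $h$ and $h_0$ are balanced, $S_d$ is a fair sign independent of those shares.

In either case the law of the visible part of the block does not depend on $U$. Hence $E(U\mid X_{-s})=0$ on $\{L_1(s)=0\}$, which proves the claim.

The same argument gives $\tau_s=UL_0(s)$ under $Q_0$. Since $\Theta_s=\|\tau\|^2-\|\tau_s\|^2$, part (i) follows.

**The pilot.** Take
$$\hat\tau_s=L_0(s)S_sh_0(V_s)\ \ (s\ne[p]),\qquad\hat\tau_{[p]}=0,\qquad\hat\mu_a=\{1+(2a-1)\hat\tau\}/2.$$
Each $\hat\tau_s$ is a function of $X_{-s}$ and equals $UL_0(s)$ under all the laws. This gives (ii). Note that the pilot does not depend on the law of $L$.

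**Indistinguishability.** A sample contains at most $n2^p$ keys, which are independent and uniform. They are all distinct except with probability at most $(n2^p)^2/N$.

Draw $h$ uniformly from the balanced functions. Condition on the sampled values of $(L,U,A)$ and all shares, and suppose the keys are distinct. The values of $h$ at these keys are a sample without replacement from $N/2$ signs of each kind. As $N\to\infty$ with $n$ and $p$ fixed, their law converges in total variation to that of independent fair signs, uniformly over the keys. Replacing them by independent fair signs produces $Q_0^n$. Hence (iii) holds for large $N$. ∎

We use Le Cam's inequality in the following form. Suppose that $\theta$ is constant on each of two families of laws, with values a distance $\Delta$ apart. Suppose also that some mixtures of their $n$-fold products are within total variation distance $1/2$. Then every estimator has error at least $\Delta/2$ with probability at least $1/4$ under one of the laws.

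### C.2 Proof of Theorem 3

The set $\mathcal G$ is convex and contains zero. Scaling a maximizing pair gives
$$\omega(\rho\delta)\ge\rho\,\omega(\delta)\ \ (0\le\rho\le1),\qquad\text{and hence}\qquad\omega(x)\le(1+x/\delta)\,\omega(\delta).\tag{13}$$

*The lower bound $\omega(r^2)$.* By (13), there are $u,v\in\mathcal G$ with $|u-v|_\infty\le r^2/2$ and $|T(u-v)|\ge\omega(r^2)/2$. The profiles $f=u([p])-u$ and $g=v([p])-v$ are nonincreasing, take values in $[0,1]$, vanish at $[p]$, and differ by at most $r^2$.

Let $f_0=\min(f,g)$. By the triangle inequality, some $f_1\in\{f,g\}$ satisfies $|T(f_1-f_0)|\ge\omega(r^2)/4$. Apply Lemma 1 with $L_i(s)=1\{W\le f_i(s)\}$, where $W$ is uniform on $(0,1)$.

All the resulting laws lie in $\mathcal P(\hat g,r)$, and $\theta$ equals $-Tf_0$ under $Q_0$ and $-Tf_1$ under each $Q_h$. For any estimator and any sample size, one of these laws therefore satisfies
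$$\Pr\{|\tilde\theta-\theta|\ge\omega(r^2)/8\}\ge1/4.\tag{14}$$

*The lower bound $n^{-1/2}\omega(1)$.* Choose $u\in\mathcal G$ with $|Tu|\ge\omega(1)/2$, and let $f=u([p])-u$. Use the law $Q_0$ with $N=2$ and $L_0(s)=L_1(s)=B\,1\{W\le f(s)\}$, where $B$ is an independent Bernoulli$(\rho)$ variable. The same pilot is exact for all $\rho$, and $\theta=-\rho Tf$.

Compare $\rho=1/2$ with $\rho=1/2+1/(4\sqrt n)$. The chi-squared divergence between the two laws of $(B_1,\dots,B_n)$ is $\{1+1/(4n)\}^n-1<1$, so their total variation distance is below $1/2$. The law of the data given the $B_i$ does not involve $\rho$. Le Cam's inequality gives $\mathcal R\ge cn^{-1/2}\omega(1)$.

*The upper bound in any norm.* For $P\in\mathcal P(\hat g,r)$, (9), (10) and Cauchy–Schwarz give
$$|P\hat\ell-\Theta|_\infty\le Cr^2,\qquad|\hat\ell(Z)|_\infty\le C.\tag{15}$$
Hoeffding's maximal inequality over the $2^p$ subsets yields $E|\hat\Theta-\Theta|_\infty\le C(r^2+\sqrt{p/n})$.

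Since $\hat\Theta_\emptyset=0$, we have $\check\Theta\in\mathcal G$. Since $\Theta\in\mathcal G$, we have $|\check\Theta-\Theta|_\infty\le|\hat\Theta-\Theta|_\infty$. Therefore $|T\check\Theta-\theta|\le\omega(|\hat\Theta-\Theta|_\infty)$, and (13) completes the proof of (4).

*The maximum norm.* Let $\delta=r^2+\sqrt{\log(2m)/n}$. Let $\mathcal D=\mathcal G-\mathcal G$, which is compact, convex and symmetric. For each row $T_j$ of $T$, the minimax theorem gives
$$\begin{aligned}\omega(\delta)&\ge\max_{x\in\mathcal D}\ \inf_\lambda\ \{T_jx-\lambda^\top x+\delta|\lambda|_1\}\\&=\min_\lambda\Big\{\max_{x\in\mathcal D}|T_jx-\lambda^\top x|+\delta|\lambda|_1\Big\}.\end{aligned}$$
Let $\lambda_j$ attain the minimum and estimate $\theta_j$ by $\lambda_j^\top\hat\Theta$. Since $\Theta\in\mathcal D$, we have $|\theta_j-\lambda_j^\top\Theta|\le\omega(\delta)$. Also $|\lambda_j|_1\le\omega(\delta)/\delta$. By (15) and Hoeffding's maximal inequality over the $m$ rows,
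$$E\max_j|\lambda_j^\top(\hat\Theta-\Theta)|\le C\omega(\delta).$$

*The Euclidean norm.* By (6) and (15), $\hat\theta$ has bias of norm at most $C\kappa(T)r^2$ and total variance at most $C\kappa(T)^2/n$. This gives the first part of (5). Inequality (6) also gives $\omega(\delta)\le2\kappa(T)\delta$.

By convexity, $\kappa(T)=|Tg|_2$ for some $\{0,1\}$-valued profile $g$. Replacing $g$ by $1-g$ if necessary, assume $g(\emptyset)=0$. Put
$$u(s)=(|s|-1)_+/p,\qquad v=u+\min(\delta,1/p)\,g.$$
Adding an element to a nonempty set increases $u$ by $1/p$, so $v$ is nondecreasing. Both profiles lie in $\mathcal G$, and hence $\omega(\delta)\ge\kappa(T)\min(\delta,1/p)$. ∎

### C.3 Proof of Theorem 2

Theorem 1 and Appendix B.2 show that (a) implies (b), and (b) clearly implies (c).

Suppose that (a) fails. Let $p_n$ maximize $\kappa(T_p)$ over $p\le n^{1/2}$, so that $\kappa_n=\kappa(T_{p_n})\to\infty$. Put $r_n^2=(n\kappa_n)^{-1/2}$. Then $r_n=o(n^{-1/4})$, and $r_n^2\le1/p_n$ for large $n$.

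Fix any estimator. Inequality (14) holds for every sample size, so we may apply it to the training and evaluation samples together. With (5), it gives for each large $n$ a pilot and a law in $\mathcal P(\hat g,r_n)$ under which
$$\Pr\{n^{1/2}|\tilde\theta-\theta|_2\ge\kappa_n^{1/2}/8\}\ge1/4.$$
Take these pilots as the fitted functions. The resulting sequence is standard, because $\hat\pi=\pi$ and every other error is at most $r_n$. Hence (c) fails.

For prescribed $p_n=O(n^{1/2})$, apply the same argument along a subsequence on which $\kappa(T_{p_n})\to\infty$, and use exact pilots at the remaining sample sizes. ∎
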